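# MUON LEARNS WHERE ARMIJO GRADIENT DESCENT MEMORIZES: WIDE QUADRATIC NETWORKS WITH A LARGE INPUT MEAN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A nonzero input mean creates a direction of high curvature, and this curvature has been proposed as a reason why Muon trains faster than gradient descent (GD). We prove that it can also decide which method generalizes. We consider a one-hidden-layer quadratic network that is at least as wide as its input and starts from a scaled orthogonal matrix. The inputs are Gaussian. The teacher has fixed rank and is diagonal in the covariance eigenbasis, and the mean, of large norm $\mu$, points along one teacher feature. Full-batch exact-polar Muon, without momentum and with a constant step size multiplied by independent random factors in $[1,2]$, reaches any fixed test loss from $O(\log\log\mu)$ samples when the variances decay geometrically. In high enough dimension, GD with any step sizes satisfying the Armijo condition needs $\Omega(\log\mu)$ samples, however long it runs. For power-law variances the two bounds are polylogarithmic and polynomial in $\mu$. GD fits the sample through the linear part of the network and leaves the quadratic part almost unchanged. Muon oscillates along the mean, and the polar factor then holds back the linear part. Muon with Armijo steps does not enjoy this advantage.

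## 1 INTRODUCTION

### 1.1 Background and Motivation

Muon replaces the gradient of a weight matrix by its polar factor [12]. A recent paper [1] asks when the geometry of the data makes this replacement useful. It studies the network $f_W(x)=\|W^\top x\|_2^2$ on Gaussian inputs with decaying variances and a large mean, two properties that it observes in language-model activations. Under exact line search, and starting near one particular direction close to the teacher, Muon is shown there to reduce the training loss faster than GD for a number of steps logarithmic in the sample size.

In that regime the sample is large and both methods approach the same solution. We ask whether the same data geometry can give Muon an advantage that additional GD iterations cannot remove.

Write an input as its mean plus a fluctuation $z$. As a function of $z$, the network has a constant, a linear and a quadratic part. A unit change of the weights moves these by amounts of order $\mu^2$, $\mu$ and $1$. GD therefore adjusts the linear part much more readily than the quadratic part. If there are more low-variance input directions than samples, the linear part can interpolate the labels, and nothing is left to drive the quadratic part toward the teacher.

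Muon takes steps of fixed length, so its mean prediction keeps overshooting the mean label by a small amount. The mean magnifies this small residual into a dominant rank-one term of the gradient. The polar factor makes the rest of the update almost orthogonal to both singular vectors of that term. The row and column excluded in this way are the ones that control the linear part. Muon must therefore fit the data with the quadratic part, and it recovers the teacher.

**Main results.** We use the data model of [1] with an exactly aligned mean, allow any summable variances $\lambda_j$, and take a wide student with orthogonal initialization. For large $\mu$ we prove three statements.

- Muon with randomized constant-size steps reaches test loss $\varepsilon$ in $O(\mu^2)$ iterations. It needs only a constant times the number of directions that carry all but $\log^{-5}\mu$ of the variance (Theorem 4.1).
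- Suppose the sample size is at most half the number of directions with variance at least $\mu^{-2}\log^5\mu$. Then GD with Armijo steps keeps its initial quadratic part, up to $o(1)$, at every iteration (Theorem 4.2).
- Between these two sample sizes, Muon with Armijo steps also fails to learn the teacher (Theorem 4.4).

The constants depend on $\varepsilon$, the spectrum and the teacher, but not on $\mu$, the dimension or the width.

### 1.2 Related Work

Polar updates go back to spectral descent [5]. The Hessian outlier caused by an input mean was identified by LeCun et al. [13]. Davis and Drusvyatskiy [8] give a one-step condition under which activations of low stable rank favor spectral steps. Gonon et al. [10] and Shulgin et al. [19] show that one-step comparisons need not predict whole trajectories. The analyses in [1, 15, 18] compare iteration counts or learning curves. Our comparison concerns the test loss attainable from one fixed sample.

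The closest trajectory analyses are those of Ma et al. [15] for matrix factorization and Braun et al. [4] for population phase retrieval with a spiked covariance. Both use orthogonal initialization, under which singular values move separately at a common speed. Our reference trajectory has this form, and random step multipliers already appear in [15]. Our new task is to control the empirical trajectory when there are far fewer samples than dimensions and sampling errors enter the gradient multiplied by $\mu$.

Vasudeva et al. [20] explain a generalization benefit of spectral descent on imbalanced data by its learning all components at equal rates. Dragutinović et al. [9] show that the same property can remove a useful simplicity bias, and Jacobs and Burkholz [11] show that small-batch noise restores that bias. The mechanism here is different, since the simplest nonconstant component is suppressed. Oscillation of normalized GD along the sharpest direction is analyzed in [2], and generalization benefits of large or oscillating SGD steps in [14, 16]. Our lower bounds use the path-length argument from lazy training [6, 17], together with the familiar ability of many weak directions to interpolate labels [3].

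**Organization and notation.** Section 2 sets up the model. Section 3 isolates two properties of the polar factor. Section 4 states the theorems, and Section 5 discusses their scope. All proofs are in Appendix A.

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_{\rm F}$, $\|\cdot\|_{\rm op}$, $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms. Sample averages, variances and covariances are $\mathbb E_N$, $\operatorname{Var}_N$ and $\operatorname{Cov}_N$, and $\|g\|_N^2=\mathbb E_Ng^2$.

## 2 MODEL AND POPULATION LOSS

### 2.1 Data and Response Model

Fix $\lambda_0\ge0$ and $\lambda_1\ge\lambda_2\ge\cdots>0$ with $\sum_{j\ge0}\lambda_j\le1$. Fix weights $\sigma_1,\dots,\sigma_r>0$, and put $\sigma_j=0$ for $j>r$. We call these numbers *the model*. For $d\ge r$ and $\mu>0$, an input is $x=(x_0,z)\in\mathbb R^{1+d}$, with independent parts

$$x_0\sim\mathcal N(\mu,\lambda_0),\qquad z\sim\mathcal N(0,\Sigma),\qquad \Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d).$$

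Its label is

$$y(x)=x_0^2+z^\top A_\star z,\qquad A_\star=\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2).$$

Both optimizers commute with rotations of the input, so the choice of basis is harmless. After rescaling inputs and labels, geometric variances give the model of [1] with the mean along an active feature.

### 2.2 Training Objective and Algorithms

Let $W\in\mathbb R^{(1+d)\times m}$ with $m\ge 1+d$, and let $\varphi(x)=|W^\top x|^2-y(x)$ be the residual. For $N$ independent samples, the training and test losses are

$$\mathcal L_N(W)=\tfrac12\mathbb E_N\varphi^2,\qquad \mathcal L(W)=\tfrac12\mathbb E\varphi^2 .$$

Every method starts from $W_0=\alpha O$, where $\alpha\in(0,1)$ is fixed and $OO^\top=I$. It then iterates $W_{k+1}=W_k-\eta_kD_k$. GD uses $D_k=\nabla\mathcal L_N(W_k)$. Muon uses $D_k=\operatorname{polar}(\nabla\mathcal L_N(W_k))$, where the polar factor replaces each nonzero singular value by one.

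We consider two step rules. *Randomized constant steps* are

$$\eta_k=\eta U_k,\qquad \eta=\theta/\mu^2,\qquad U_k\ \text{independent and uniform on }[1,2].\tag{2.1}$$

*Armijo steps*, with a fixed parameter $c_{\rm A}\in(0,1)$, are any $\eta_k\ge0$ such that

$$\mathcal L_N(W_{k+1})\le\mathcal L_N(W_k)-c_{\rm A}\eta_k\langle\nabla\mathcal L_N(W_k),D_k\rangle.\tag{2.2}$$

They may be random and may depend on the data. For GD, (2.2) covers backtracking. It also covers every step of size at most $2(1-c_{\rm A})/\Lambda$, where $\Lambda$ bounds the Hessian along the step.

### 2.3 Linear and Quadratic Parts

Let $a^\top$ be the first row of $W$, and let $W_\perp$ consist of the other rows. For $a\neq0$ define

$$s=|a|,\quad v=a/s,\quad w=W_\perp v,\quad B=W_\perp(I-vv^\top),\quad A=BB^\top,\quad \ell=2\mu w .$$

Then

$$\varphi=(s^2-1)x_0^2+\frac{sx_0}{\mu}\,\ell^\top z+(w^\top z)^2+z^\top(A-A_\star)z.\tag{2.3}$$

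Thus $\ell$ is, to leading order, the coefficient of the linear part. We write $\tau=\mathbb E_N\varphi$ for the mean training residual.

**Proposition 2.1.** *If $h(z)=\ell^\top z+z^\top Mz$ with $M$ symmetric, then*

$$\operatorname{Var}h=\ell^\top\Sigma\ell+2\|\Sigma^{1/2}M\Sigma^{1/2}\|_{\rm F}^2,\qquad \operatorname{Cov}(h,zz^\top)=2\Sigma M\Sigma .$$

*Moreover, $\mathcal L(W)\ge\|\Sigma^{1/2}(W_\perp W_\perp^\top-A_\star)\Sigma^{1/2}\|_{\rm F}^2$ for every $W$.*

A network that still has $W_\perp W_\perp^\top=\alpha^2I$ therefore has test loss at least

$$Q(\alpha)=\sum_{j=1}^d\lambda_j^2(\sigma_j^2-\alpha^2)^2 .$$

For $d>r$ we have $Q(\alpha)\ge\lambda_{r+1}^2\alpha^4>0$. As $\alpha\to0$, $Q(\alpha)$ tends to half the variance of the signal $z^\top A_\star z$.

## 3 A WARM-UP: THE POLAR FACTOR OF A SPIKED GRADIENT

A large rank-one term determines an entire row and column of the polar factor. In this section $u$ and $v$ are arbitrary unit vectors.

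**Proposition 3.1.** *Let $P=\operatorname{polar}(tuv^\top+F)$ with $t\ne0$, and let $\varsigma=\operatorname{sign}t$. Then*

$$\max\{|Pv-\varsigma u|,\ |P^\top u-\varsigma v|\}\le4\|F\|_*/|t| .$$

In our network $t$ is of order $\mu^2\tau$ and $\|F\|_*$ is of order $\mu$. The entries of $P$ that move $w$ are then $O(1/(\mu|\tau|))$. One Muon step consequently moves $\ell=2\mu w$ by $O(\eta/|\tau|)$, and the factor $\mu$ cancels.

This bound is useful only while $\tau$ keeps oscillating. If $u^\top Pv$ is close to zero, a step barely changes $\tau$, and the oscillation could in principle stop. The next proposition confines such gradients to a short interval of values of $t$.

**Proposition 3.2.** *Let $0<\delta\le1/4$ and $G_2-G_1=tuv^\top+F$ with $\|F\|_*\le\delta|t|$. Suppose that $P_i=\operatorname{polar}(G_i)$ satisfies $|u^\top P_iv|\le\delta$ for $i=1,2$, and that $|P_1^\top u|=1$. Then $|t|\le128\,\delta\|G_2\|_{\rm op}$.*

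The random factors in (2.1) make it unlikely that an iterate lands in this interval, or very close to $\tau=0$. They are used for nothing else.

## 4 MAIN RESULTS

Define

$$n_{\rm M}(\mu)=\min\Big\{n\ge1:\sum_{j>n}\lambda_j\le\log^{-5}\mu\Big\},\qquad n_{\rm G}(\mu)=\max\big\{n:\lambda_{2n}\ge\mu^{-2}\log^5\mu\big\}.$$

The constants below do not depend on $\mu$, $N$, $d$, $m$ or $O$.

### 4.1 The Muon–GD Sample Gap

**Theorem 4.1.** *Fix the model, $\alpha,\varepsilon,\zeta\in(0,1)$, and $H\ge H_0:=1+\max\{1,\sigma_1,\dots,\sigma_r\}$. There are $C_0,\theta_0>0$, and for each $\theta\in(0,\theta_0]$ a number $\mu_0$, with the following property. If $\mu\ge\mu_0$ and*

$$C_0\,n_{\rm M}(\mu)\le N\le\mu^2,$$

*then, with probability at least $1-\zeta$, Muon with the steps (2.1) satisfies*

$$\mathcal L(W_k)\le\varepsilon\quad\text{and}\quad\mathcal L_N(W_k)\le\varepsilon\qquad\text{for all }\ H_0\mu^2/\theta\le k\le H\mu^2/\theta .$$

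**Theorem 4.2.** *Fix the model and $\alpha,\varepsilon,\zeta,c_{\rm A}\in(0,1)$. For all sufficiently large $\mu$ and all*

$$1\le N\le\min\{n_{\rm G}(\mu),d/2\},$$

*the following holds with probability at least $1-\zeta$. Every GD trajectory with Armijo steps satisfies*

$$\|W_{k,\perp}-W_{0,\perp}\|_{\rm op}\le\varepsilon\quad\text{and}\quad\mathcal L(W_k)\ge Q(\alpha)-\varepsilon\qquad\text{for all }k\ge0 .$$

*If also $\inf_k\eta_k>0$, then $\mathcal L_N(W_k)\to0$.*

The bound holds at every iteration, so neither early stopping nor longer training helps GD. Summing the tails of the variances gives the following rates.

**Corollary 4.3.** *Let $\mu\to\infty$ with $d\ge2n_{\rm G}(\mu)$, and fix a target test loss in $(0,\inf_{d>r}Q(\alpha))$. Muon with the steps (2.1) and GD with Armijo steps have the following sample requirements.*

| Variances | Sufficient for Muon | Necessary for GD |
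|---|---|---|
| $\lambda_j\asymp\rho^j$, $0<\rho<1$ | $O(\log\log\mu)$ | $(1-o(1))\log\mu/\log(1/\rho)$ |
| $\lambda_j\asymp j^{-p}$, $p>1$ | $O(\log^{5/(p-1)}\mu)$ | $\Omega(\mu^{2/p}\log^{-5/p}\mu)$ |

### 4.2 Extension to Muon with Armijo Steps

The polar direction alone does not produce the advantage. It disappears when every step must decrease the training loss sufficiently.

**Theorem 4.4.** *Fix the model and $\alpha,\varepsilon,\zeta,c_{\rm A}\in(0,1)$. There is $C_0$ such that, for all sufficiently large $\mu$ and $C_0n_{\rm M}(\mu)\le N\le\min\{n_{\rm G}(\mu),d/2\}$, the following holds with probability at least $1-\zeta$. Every Muon trajectory with Armijo steps satisfies $\mathcal L(W_k)\ge Q(1)-\varepsilon$ for all $k\ge0$.*

## 5 CONCLUSION

In a wide quadratic network, a large input mean and decaying variances let GD with Armijo steps interpolate through a linear function while ignoring the teacher's other features. Muon with randomized constant steps learns those features. For geometric variances it does so from exponentially fewer samples.

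The results have several limits. They require a wide student, orthogonal initialization, and a mean and teacher aligned with the covariance eigenbasis. They are asymptotic in $\mu$, and the constants grow rapidly as $\varepsilon$ decreases. The guarantee for Muon covers any fixed multiple of its training time, not all time. We have not analyzed momentum, Newton–Schulz iterations, Adam, or GD steps that violate (2.2).

## APPENDIX A. PROOFS

Put $L=\log^2\mu$. The proofs use small parameters $\beta,\delta,\theta\in(0,1/2)$, fixed before $\mu$ is taken large. The constant $C$, and those implicit in $O(\cdot)$, depend only on the model and on $\alpha,H,\zeta,c_{\rm A}$. The constant $C_\beta$ may also depend on $\beta$. Terms $o(1)$ vanish as $\mu\to\infty$, uniformly in $d,m,N,k$.

For matrices, $O(\cdot)$ refers to the spectral norm and $O_*(\cdot)$ to the nuclear norm. We write

$$R=\mathbb E_N[\varphi\,xx^\top],\qquad G=RW=\tfrac12\nabla\mathcal L_N(W),\qquad P=\operatorname{polar}(G).$$

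The matrix $P$ maximizes $\langle G,\cdot\rangle$ over the spectral unit ball, with value $\|G\|_*$. Let $\Pi$ be the orthogonal projector onto the span of the training inputs, and let $\Pi^\perp=I-\Pi$. Let $\bar x$ and $\bar z$ be sample means, and let $e_0$ be the first basis vector.

We use the following bound from [7]. For $q\ge n$, all singular values of a $q\times n$ standard Gaussian matrix lie within $\sqrt n+t$ of $\sqrt q$, with probability at least $1-2e^{-t^2/2}$.

### A.1 Proof of Proposition 2.1

The two identities follow from the Gaussian fourth-moment formula and the vanishing of odd moments. Given $x_0$, the residual is a polynomial in $z$ with quadratic coefficient $W_\perp W_\perp^\top-A_\star$. Its conditional variance gives the lower bound. ∎

### A.2 Proofs of Propositions 3.1 and 3.2

*Proof of Proposition 3.1.* Let $e=1-\varsigma u^\top Pv$. Since $\|P\|_{\rm op}\le1$, both norms in the statement are at most $\sqrt{2e}$. The matrix

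$$P^\circ=\varsigma uv^\top+(I-uu^\top)P(I-vv^\top)$$

has spectral norm at most one, and

$$P-P^\circ=u(P^\top u-\varsigma v)^\top+(I-uu^\top)(Pv-\varsigma u)v^\top .$$

Optimality of $P$ gives $|t|e\le\langle F,P-P^\circ\rangle\le2\sqrt{2e}\,\|F\|_*$. Hence $\sqrt{2e}\le4\|F\|_*/|t|$. ∎

*Proof of Proposition 3.2.* Optimality of $P_1$ gives

$$\gamma:=\langle G_2,P_2-P_1\rangle\le\langle G_2-G_1,P_2-P_1\rangle\le4\delta|t| .$$

If $G_2=\sum_is_iu_iv_i^\top$ is a compact singular value decomposition, then

$$\|P_1^\top G_2-P_2^\top G_2\|_{\rm F}^2=\sum_is_i^2|P_1^\top u_i-v_i|^2\le2\sum_is_i^2(1-u_i^\top P_1v_i)\le2\|G_2\|_{\rm op}\gamma .$$

Both $P_1^\top G_1$ and $P_2^\top G_2$ are symmetric. The skew part of $P_1^\top(G_2-G_1)$ therefore has Frobenius norm at most $(8\delta|t|\|G_2\|_{\rm op})^{1/2}$. On the other hand, the skew part of $(P_1^\top u)v^\top$ has Frobenius norm at least $\sqrt{(1-\delta^2)/2}\ge1/2$. Thus

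$$|t|/2-\delta|t|\le(8\delta|t|\|G_2\|_{\rm op})^{1/2},$$

which gives the claim. ∎

### A.3 Sample Estimates

Let $\mathcal H$ be the class of functions $\ell^\top z+z^\top Mz$ with $|\ell|\le2L$, $\ell^\top\Sigma\ell\le2$, and $M$ symmetric with $\|M\|_{\rm op}\le2(2H+3)^2$.

**Lemma A.1.** *If $N\le\mu^2$, then with probability at least $1-\zeta/4$,*

$$\mathbb E_N|x-\mu e_0|^4\le C,\qquad\text{and}\qquad|x-\mu e_0|^2\le L/4\ \text{ for every training input}.\tag{A.1}$$

*For each $\delta$ there is $C_0$ such that, if also $N\ge C_0n_{\rm M}(\mu)$, then with probability at least $1-\zeta/2$ we have (A.1) together with*

$$|\mathbb E_Nh-\mathbb Eh|+|\mathbb E_Nhh'-\mathbb Ehh'|\le C\delta\quad\text{for all }h,h'\in\mathcal H,\tag{A.2}$$

$$\mathbb E|\Pi^\perp x|^4\le C\delta^2 .\tag{A.3}$$

*Proof.* Markov's inequality and Gaussian concentration give (A.1).

Let $n=n_{\rm M}(\mu)$, and choose $n_1$ with $\sum_{j>n_1}\lambda_j\le\delta^2$. For $h\in\mathcal H$, let $h^\circ$ retain the first $n$ coordinates in the linear term and the first $n_1$ coordinates in the quadratic term. Then $\mathbb E(h^\circ)^2\le C$, and

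$$|h-h^\circ|\le2L|z_{>n}|+C|z||z_{>n_1}| .$$

The right side does not depend on $h$, and its second moment is at most $C/\log\mu+C\delta^2$. By Markov's inequality its empirical second moment is at most $C\delta^2$, except with probability $\zeta/8$.

Each $h^\circ$ lies in the span of $z_1,\dots,z_n$ and the polynomials of degree at most two in $z_1,\dots,z_{n_1}$. Consider the empirical Gram matrix of the orthonormal Hermite basis of this span, as in [1]. By the Gaussian singular value bound, its linear block is within $\delta$ of the identity once $N/n$ is large enough. The number of remaining entries is at most $n$ times a constant depending on $n_1$, and each has variance $O(1/N)$. Chebyshev's inequality bounds their total Frobenius error by $\delta$ once $N/n$ is large enough. Choose $C_0$ so that these two estimates fail with total probability at most $\zeta/8$. Cauchy–Schwarz now gives (A.2).

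For (A.3), regard $z$ as a vector in $\mathbb R^{1+d}$. By (A.2), $|\bar z|\le C\delta$. Since $\Pi^\perp\bar x=0$, it follows that $|\Pi^\perp e_0|\le C\delta/\mu$. On the sample, $\Pi^\perp z=-x_0\Pi^\perp e_0$, so $g(z)=|\Pi^\perp z|^2$ has $\mathbb E_Ng\le C\delta^2$. Since $g\in\mathcal H$, we get $\mathbb Eg\le C\delta$ and $\mathbb Eg^2\le3(\mathbb Eg)^2\le C\delta^2$. Together with the bound on $|\Pi^\perp e_0|$, this proves (A.3). ∎

Appendices A.4–A.8 work on the event (A.1)–(A.3).

### A.4 The Initial Phase of Muon

**Lemma A.2.** *Let $W=\alpha'\Pi O+\alpha\Pi^\perp O$ with $\alpha'\ne0$.*

*(i) If all training residuals have the same strict sign $\varsigma$, then $P=\varsigma\operatorname{sign}(\alpha')\Pi O$.*

*(ii) Muon started at $W$ and Muon started at $\alpha'O$, with the same step sizes, have the same training residuals and updates. At every iteration their predictions at $x$ differ by $(\alpha^2-\alpha'^2)|\Pi^\perp x|^2$.*

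*Proof.* We have $R=\Pi R\Pi$ and $G=\alpha'RO$. In case (i), $R$ is definite on the range of $\Pi$, which gives the formula.

For (ii), the training residuals and $G$ depend only on $\Pi W$, and the updates leave $\Pi^\perp W$ unchanged. The rows of $\Pi W$ remain in the row space of $\Pi O$, which is orthogonal to the row space of $\Pi^\perp O$. The two parts therefore contribute additively to $|W^\top x|^2$. ∎

Use the steps (2.1) and put $\alpha_k=\alpha+\sum_{j<k}\eta_j$. Let $k_0$ be the first $k$ with $\alpha_k\ge1-L/\mu^2$. For $k\le k_0$ and every training input, (A.1) gives

$$\alpha_k^2|x|^2-y(x)\le-(1-\alpha_k)x_0^2+|z|^2\le-(L-1)/2+L/4<0 .$$

By Lemma A.2(i) and induction, $W_k=\alpha_k\Pi O+\alpha\Pi^\perp O$ for $k\le k_0$.

By Lemma A.2(ii) and (A.3), replacing $W_{k_0}$ by $\alpha_{k_0}O$ leaves all later training losses unchanged and changes $\sqrt{\mathcal L}$ by at most $C\delta$. We make this replacement through Appendix A.8, and we condition on the steps before $k_0$. At time $k_0$ we then have

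$$\ell=0,\qquad A=\alpha_{k_0}^2I,\qquad|\tau|\le3L,\qquad P=-\Pi O .$$

### A.5 One-Step Estimates

Call $W$ *regular* if $a\neq0$ and

$$\|W\|_{\rm op}\le2H+3,\qquad|\ell|\le2L,\qquad\ell^\top\Sigma\ell\le2,\qquad|\tau|\le4L .$$

Call it *strictly regular* if these inequalities hold with the bounds $2H+2$, $L$, $1$ and $3L$.

Split $P$ into the blocks

$$P_{00}=e_0^\top Pv,\qquad p_1=P_\perp v,\qquad p_2=(I-vv^\top)P^\top e_0,\qquad K=P_\perp(I-vv^\top).$$

Let $G_{00},g_1,g_2,G_{11}$ be the corresponding blocks of $G$. Set

$$\omega=|p_1|+|p_2|,\qquad E=\frac{\bar x\bar x^\top W}{|\bar x||W^\top\bar x|},\qquad c=\langle E,P\rangle,$$

$$h=\ell^\top z+z^\top(A-A_\star)z,\qquad q=\operatorname{Cov}_N(h,z),\qquad S=2\Sigma(A-A_\star)\Sigma .$$

**Lemma A.3.** *If $W$ is regular, then $|s-1|\le CL/\mu^2$. In both the empirical and the population $L^2$ norm,*

$$\varphi=(s^2-1)\mu^2+h+O(L/\mu).\tag{A.4}$$

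*Moreover,*

$$|c-\operatorname{sign}\tau|\le\frac C{\mu|\tau|},\qquad\omega\le\frac C{\mu|\tau|}+\frac C\mu,\qquad\|G\|_{\rm op}\le C(\mu^2|\tau|+\mu),\tag{A.5}$$

$$\mu q^\top(p_1+Bp_2/s)+\langle SB,K\rangle\ge\|SB\|_*-C(\delta+|\tau|+L\omega).\tag{A.6}$$

*If $W$ is strictly regular, then $W(u)=W-u\eta P$ is regular for $0\le u\le2$, and*

$$\ell(u)=\ell-2\mu u\eta(p_1+Bp_2/s)+O(\mu\eta^2),\qquad A(u)=A-u\eta(KB^\top+BK^\top)+O(\eta L/\mu),\tag{A.7}$$

$$\tau'(u)=-2\eta|\bar x||W^\top\bar x|\,c+O(\eta),\qquad G'(u)=-2\eta|\bar x|^2|W^\top\bar x|^2\,cE+O_*(L).\tag{A.8}$$

*Here $c$ and $E$ are evaluated at $W$, and both $|\bar x|$ and $|W^\top\bar x|$ equal $\mu+O(1)$.*

*Proof.* Averaging (2.3) gives $\tau=(s^2-1)\mathbb E_Nx_0^2+O(L)$, which bounds $s-1$. Substituting this bound into (2.3) gives (A.4). Since $h\in\mathcal H$, we also obtain $\|\varphi-\tau\|_N\le C$ and $|q|\le C$.

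*Proof of (A.5).* Let $\tilde x=x-\bar x$ and $\tilde q=\mathbb E_N[(\varphi-\tau)\tilde x]$. Then

$$R=\tau\bar x\bar x^\top+R_1,\qquad R_1=\bar x\tilde q^\top+\tilde q\bar x^\top+\mathbb E_N[\varphi\,\tilde x\tilde x^\top].$$

The matrix $R_1$ is linear in $\varphi$ and satisfies

$$\|R_1\|_*\le C(|\tau|+\mu\|\varphi-\tau\|_N).\tag{A.9}$$

Hence $G=\tau|\bar x||W^\top\bar x|E+O_*(\mu)$. We have $\bar x=\mu e_0+O(1)$ and $W^\top\bar x=\mu v+O(1)$, so the singular vectors of $E$ are within $C/\mu$ of $e_0$ and $v$. Proposition 3.1 now gives (A.5).

*Proof of (A.6).* Use $W^\top x=(sx_0+w^\top z)v+B^\top z$, the bound $\|\varphi\|_N\le CL$, and (A.4). These give

$$G_{00}=s\mu^2\tau+O(\mu L),\qquad g_1=\mu(q+\tau\bar z)+O(L),\qquad g_2=\frac\mu sB^\top(q+\tau\bar z)+O(L).$$

Apply (A.2) to $h$ and all quadratic forms of spectral norm at most one. By duality and Proposition 2.1,

$$G_{11}=\mathbb E_N[\varphi\,zz^\top]B=SB+O_*(\delta+|\tau|).$$

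Testing $G$ against block-diagonal contractions shows that $\langle G,P\rangle\ge|G_{00}|+\|G_{11}\|_*$. Also $1-|P_{00}|\ge\frac12\max_i|p_i|^2\ge\omega^2/8$. Therefore

$$g_1^\top p_1+g_2^\top p_2+\langle G_{11},K\rangle\ge\|G_{11}\|_*+|G_{00}|\omega^2/8 .$$

After substituting the block estimates, the only term not allowed in (A.6) is $C\mu|\tau|\omega$. It is absorbed by

$$C\mu|\tau|\omega\le C|G_{00}|\omega/\mu+CL\omega\le|G_{00}|\omega^2/8+C(|\tau|+L/\mu+L\omega).$$

*Proof of (A.7).* Normalizing the first row gives $v(u)=v-u\eta p_2/s+O(\eta^2)$. Insert this into $w=W_\perp v$ and $A=W_\perp W_\perp^\top-ww^\top$, and use $|w|\le L/\mu$.

*Proof of (A.8).* We have $\partial_u\varphi=-2\eta\langle W(u)^\top x,P^\top x\rangle$. Expand with $x=\bar x+\tilde x$. The terms linear in $\tilde x$ have sample mean zero, and $\eta^2\mu^2\le\eta$. This gives the formula for $\tau'$, as well as $\|\partial_u(\varphi-\tau)\|_N\le C\eta\mu$. Together with (A.7), it shows that $W(u)$ is regular. By (A.9), $\|R_1'\|_*\le C$. Finally,

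$$G'=\tau'\bar x\bar x^\top W(u)+R_1'W(u)-\eta RP,$$

and $\eta\|R\|_*\le CL$. Substituting $\tau'$ proves the formula for $G'$. ∎

### A.6 Tracking the Teacher

From now on a subscript $k$ denotes evaluation at $W_k$. Put $t_k=\sum_{k_0\le j<k}\eta_j$. Let $b_j(t)$ start at $1$, move toward $\sigma_j$ at unit speed, and stop on arrival. Define

$$\bar B_k=\operatorname{diag}(b_j(t_k)),\qquad\bar P_k=\operatorname{diag}\big((b_j(t_k)-b_j(t_{k+1}))/\eta_k\big).$$

Stage I consists of the iterations with $t_k<1-\beta$, and Stage II of the later ones. In Stage II we replace the entries $j>r$ of both matrices by zero. Set

$$\bar S=2\Sigma(\bar B^2-A_\star)\Sigma,\qquad\Delta=\|\Sigma^{1/2}(A-\bar B^2)\Sigma^{1/2}\|_{\rm F}^2 .$$

The next lemma shows that the reference trajectory is stable, with constants independent of $d$ and of the smallest variance.

**Lemma A.4.** *Let $W_k$ be regular, and put*

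$$\Xi=\|SB\|_*-\langle\bar SB,K\rangle-\langle(S-\bar S)\bar B,\bar P\rangle .$$

*In Stage I, $\Xi\ge-C_\beta\Delta-C\eta$. In Stage II, $\Xi\ge-C\Delta-C\eta$ whenever $\Delta\le\Delta_0$, where $\Delta_0>0$ depends only on the model.*

*Proof.* Write $B=TO'$, where $T$ is lower triangular with nonnegative diagonal and $O'$ has orthonormal rows. Let $Y=T-\bar B$, and denote rows by $T_j$ and $Y_j$. Let $\mathcal J=\{1,\dots,d\}$ in Stage I and $\mathcal J=\{1,\dots,r\}$ in Stage II. Outside $\mathcal J$, both $\bar S$ and $\bar P$ vanish. On $\mathcal J$ we have $b_j\ge\beta$ in Stage I and $b_j\ge\min\{1,\sigma_j\}$ in Stage II.

Concavity of the square root gives $|T_j|\le T_{jj}+|Y_j|^2/(2b_j)$. Also $\bar S_{jj}\bar P_{jj}\ge|\bar S_{jj}|-C\lambda_j^2\eta$, because $\bar P_{jj}=\operatorname{sign}\bar S_{jj}$ unless $|b_j-\sigma_j|<\eta_k$. Hence

$$\langle\bar SB,K\rangle\le\sum_j|\bar S_{jj}||T_j|\le\langle\bar ST,\bar P\rangle+C\sum_{j\in\mathcal J}\lambda_j^2|Y_j|^2/b_j+C\eta .$$

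Since $\|SB\|_*=\|ST\|_*\ge\langle ST,\bar P\rangle$, we obtain

$$\Xi\ge\langle(S-\bar S)Y,\bar P\rangle-C\sum_{j\in\mathcal J}\lambda_j^2|Y_j|^2/b_j-C\eta .$$

Put $Z^2=\sum_{j\in\mathcal J}\sum_i\lambda_i\lambda_jY_{ij}^2$. The first term on the right is at least $-2Z\sqrt\Delta$. Because $Y$ is lower triangular and the variances decrease, $\sum_{j\in\mathcal J}\lambda_j^2|Y_j|^2\le Z^2$. It remains to bound $Z$ by a multiple of $\sqrt\Delta$.

*Stage I.* Each step has spectral norm at most $\eta_k$, so $\sigma_{\min}(W_k)\ge\alpha_{k_0}-t_k\ge\beta/2$. The matrix $A$ is a Schur complement of $WW^\top$, and hence $\|T^{-1}\|_{\rm op}\le2/\beta$. We have

$$T^{-1}(A-\bar B^2)\bar B^{-1}=Y^\top\bar B^{-1}+T^{-1}Y .$$

The two terms on the right are upper and lower triangular, and their diagonal entries have matching signs. Thus the left side dominates $Y^\top\bar B^{-1}$ entrywise in absolute value.

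Since $T^{-1}$ is lower triangular, $\Sigma^{1/2}T^{-1}\Sigma^{-1/2}$ is its entrywise product with the matrix $(e^{-|\log\lambda_i-\log\lambda_j|/2})_{ij}$. That matrix is positive semidefinite with unit diagonal. By Schur's theorem, entrywise multiplication by it does not increase the spectral norm. Multiply the last display by $\Sigma^{1/2}$ on both sides and use $\beta\le b_j\le2$. This gives $Z\le4\beta^{-2}\sqrt\Delta$.

*Stage II.* Use blocks $1$ and $2$ for the first $r$ coordinates and the rest. We have $\|A_{11}-\bar B_{11}^2\|_{\rm F}\le\sqrt\Delta/\lambda_r$, and $\bar B_{11}^2$ lies in a fixed compact set of positive definite $r\times r$ matrices. The Cholesky factor is smooth near this set. For $\Delta\le\Delta_0$ we therefore have $\|Y_{11}\|_{\rm F}\le C\sqrt\Delta$ and $\|T_{11}^{-1}\|_{\rm op}\le C$. Finally, $Y_{21}=A_{21}T_{11}^{-\top}$ and $\|\Sigma_{22}^{1/2}A_{21}\|_{\rm F}^2\le\Delta/\lambda_r$. Hence $Z\le C\sqrt\Delta$. ∎

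**Lemma A.5.** *Choose $\beta$ sufficiently small, and then $\delta$ and $\theta$ sufficiently small. Suppose that $k_0\le k\le H/\eta$ and*

$$\mu\eta\sum_{k_0\le j<k}\omega_j\le\log^{3/2}\mu .\tag{A.10}$$

*Then $W_k$ is strictly regular, and*

$$|\tau_k|\le\max\{3L-\theta(k-k_0),\,6\theta\},\qquad\ell_k^\top\Sigma\ell_k+\Delta_k\le C\beta^4+C_\beta(\delta+\theta).\tag{A.11}$$

*Proof.* Choose the parameters so that the last bound in (A.11), with the constants found below, is less than $\min\{1,\Delta_0\}$. The claims hold at $k_0$. Assume that they hold at all earlier indices, so that $W_k$ is regular by Lemma A.3.

The step lengths give $\|W_k\|_{\rm op}\le1+2H$. Equations (A.7) and (A.10) give $|\ell_k|\le C\log^{3/2}\mu\le L$. By (A.8), each step changes $\tau$ by at most $5\theta$. When $|\tau_j|\ge\theta$, (A.5) shows that this change has sign opposite to $\tau_j$ and size at least $\theta$. This proves the bound on $\tau_k$.

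For the remaining bound define

$$J=\tfrac12\operatorname{Var}_N(\ell^\top z)+\operatorname{Cov}_N\big(\ell^\top z,\ z^\top(A-A_\star)z\big),\qquad V=J+\Delta .$$

We use empirical moments in $J$ so that $\nabla_\ell J=q$ exactly. At regular points, (A.2) gives $J=\frac12\ell^\top\Sigma\ell+O(\delta)$ and $\|\nabla_AJ\|_*\le C\delta$. Apply (A.7) at an index $j<k$, noting that $\mu^2\eta^2=\theta\eta$. Apart from the replacement made between the stages,

$$J_{j+1}-J_j\le-2\eta_j\mu q^\top(p_1+Bp_2/s)+C\eta(\delta+\theta),$$

$$\Delta_{j+1}-\Delta_j\le-2\eta_j\langle S-\bar S,\ KB^\top-\bar P\bar B\rangle+C\eta\delta .$$

Adding these inequalities and using (A.6) gives

$$V_{j+1}-V_j\le-2\eta_j\Xi_j+C\eta(\delta+\theta+|\tau_j|+L\omega_j).$$

By (A.10) and the bound on $\tau_j$, the error terms sum to at most $C(\delta+\theta)+o(1)$. Also $V_{k_0}=o(1)$ and $\Delta\le V+C\delta$. Lemma A.4 and Grönwall's inequality give $V\le C_\beta(\delta+\theta)$ up to the end of Stage I.

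The replacement between the stages changes $\sqrt\Delta$ by at most $\beta^2$. In Stage II the Grönwall factor is a constant independent of $\beta$. Hence $V_k\le C\beta^4+C_\beta(\delta+\theta)$. This gives (A.11) and strict regularity, and closes the induction. ∎

### A.7 Persistence of the Oscillation

**Lemma A.6.** *With probability $1-o(1)$ over the steps, (A.10) holds for all $k_0\le k\le H/\eta$.*

*Proof.* In this proof $C$ may also depend on $\theta$.

*The polar factor has full rank on the data span.* We claim that, almost surely, every $W_k$ has full row rank and $P_kP_k^\top=\Pi$. This holds at $k_0$. Suppose that it holds at $k$, and consider $W(u)=W_k-u\eta P_k$. The matrix $R(u)$ is quadratic in $u$, with leading coefficient $\eta^2\mathbb E_N[|x|^2xx^\top]$. This coefficient is positive definite on the range of $\Pi$, so $R(u)$ is invertible there for all but finitely many $u$. The polynomial $\det(W(u)W(u)^\top)$ is nonzero at $u=0$, so it too has finitely many roots. The claim follows by induction. In particular, $|P_k^\top\bar x|=|\bar x|$.

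*Two conditional bounds.* Put $c_*=\mu^{-5/4}$. Let $\mathcal A_k$ be the event that (A.10) holds at $k$ and $|c_j|\ge c_*$ for $k_0\le j\le k$. It holds at $k_0$, where $c=-1$. Condition on the steps before $k$, and assume $\mathcal A_k$. By Lemma A.5, all of Lemma A.3 applies at $W_k$.

By (A.8), $\tau_{k+1}$ is a monotone function of $U_k$, with slope at least $\theta|c_k|$ in absolute value. Its density is therefore at most $C/|c_k|$. Integrate the bound on $\omega$ in (A.5), together with $\omega\le2$, over $|\tau|\le4L$. This gives

$$\mathbb E[\omega_{k+1}\mid W_k]\le\frac{C\log\mu}{\mu|c_k|}.\tag{A.12}$$

Next let $t\le1/8$, and take two nonexceptional values $u,u'$ of $U_k$ for which $|c_{k+1}|\le t$. By (A.5), both resulting gradients have spectral norm at most $C\mu$. By (A.8), their difference is a multiple of $E_k$ of size at least $\theta\mu^2|c_k||u-u'|$, plus $O_*(L|u-u'|)$. Also $\|E_{k+1}-E_k\|_*\le C\eta$. Proposition 3.2 therefore applies, with its parameter equal to $t+CL/(\mu^2|c_k|)\le1/4$. It bounds $|u-u'|$, and so

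$$\mathbb P(|c_{k+1}|\le t\mid W_k)\le\frac C{\mu|c_k|}\Big(t+\frac L{\mu^2|c_k|}\Big).\tag{A.13}$$

*Iteration.* Let $X_k=1/|c_k|$ on $\mathcal A_k$, and $X_k=0$ otherwise. Then $X_k\le1/c_*$, and

$$(X_{k+1}-8)_+\le\mathbf 1_{\mathcal A_k}\int_{c_*}^{1/8}\mathbf 1\{|c_{k+1}|\le t\}\,t^{-2}\,dt .$$

By (A.13),

$$\mathbb E(X_{k+1}-8)_+\le\frac C\mu\Big(\log\mu+\frac L{\mu^2c_*^2}\Big)\mathbb EX_k\le CL\mu^{-1/2}\,\mathbb EX_k .$$

Induction gives $\mathbb EX_k\le16$. It follows that

$$\mathbb EX_k^2\le128+2c_*^{-1}\mathbb E(X_k-8)_+\le CL\mu^{3/4}.$$

Applying (A.13) once more,

$$\mathbb P(\mathcal A_k,\ |c_{k+1}|<c_*)\le\frac C\mu\big(c_*\mathbb EX_k+L\mu^{-2}\mathbb EX_k^2\big)\le CL^2\mu^{-9/4}.$$

There are at most $C\mu^2$ steps, so with probability $1-o(1)$ none of these events occurs. By (A.12),

$$\mathbb E\Big[\mu\eta\Big(\omega_{k_0}+\sum_{k_0\le k\le H/\eta}\mathbf 1_{\mathcal A_k}\omega_{k+1}\Big)\Big]\le C\log\mu .$$

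By Markov's inequality, the quantity in brackets is at most $\log^{3/2}\mu$ with probability $1-o(1)$. When both conclusions hold, induction gives $\mathcal A_k$ for every $k\le H/\eta$. ∎

### A.8 Proof of Theorem 4.1

The events of Lemmas A.1 and A.6 hold together with probability at least $1-\zeta$. Let $H_0/\eta\le k\le H/\eta$. The steps before $k_0$ sum to less than one, so $t_k\ge H_0-1$. Hence $\bar B_k^2=A_\star$, and (A.11) gives $|\tau_k|\le6\theta$. By Proposition 2.1 and (A.11),

$$\operatorname{Var}h=\ell_k^\top\Sigma\ell_k+2\Delta_k\le C\beta^4+C_\beta(\delta+\theta).$$

Equations (A.2) and (A.4) show that the population mean of $\varphi$ is within $C\delta$ of $\tau_k$. They also show that its population and empirical variances are within $C\delta$ of $\operatorname{Var}h$. Undoing the replacement of Appendix A.4, we conclude that

$$\mathcal L(W_k)+\mathcal L_N(W_k)\le C\beta^4+C_\beta(\delta+\theta).$$

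Choose $\beta$, and then $\delta$ and $\theta_0$, to make this at most $\varepsilon$. Lemma A.1 supplies $C_0$, and $\mu_0$ is chosen last. ∎

### A.9 Proof of Theorem 4.2

Since $2n\lambda_{2n}\le1$, we have $N\le\mu^2$, so (A.1) is available. Let $\mathbf Z$ be the $N\times d$ matrix of training fluctuations $z$. Its first $2N$ columns have variances at least $\lambda_{2N}$. With probability at least $1-\zeta/4$,

$$\mathbf Z\mathbf Z^\top\succeq C^{-1}N\lambda_{2N}I .\tag{A.14}$$

For large $N$ this follows from the Gaussian singular value bound. For each of the finitely many smaller values, an $N\times2N$ Gaussian matrix has full rank almost surely, and we enlarge $C$. Work on the event (A.1) and (A.14).

Let $d_k$ be the length of step $k$, measured in the Frobenius norm for GD and in the spectral norm for Muon. In both cases (2.2) implies

$$2c_{\rm A}d_k\|G_k\|_{\rm F}\le\|\varphi_k\|_N\big(\|\varphi_k\|_N-\|\varphi_{k+1}\|_N\big).\tag{A.15}$$

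**Lemma A.7.** *Suppose that an iterate of GD or Muon with Armijo steps has $s\ge\alpha/2$, $\|W_\perp\|_{\rm op}\le2$ and $\|\varphi\|_N\le CL$. Then all subsequent step lengths sum to $o(1)$.*

*Proof.* While $s\ge\alpha/4$ and $\|W_\perp\|_{\rm op}\le3$, (A.1) gives $sx_0+w^\top z\ge\alpha\mu/8$ on the sample. By (A.14),

$$\|G\|_{\rm F}\ge\big|\mathbb E_N[\varphi\,(sx_0+w^\top z)z]\big|\ge C^{-1}\mu\sqrt{\lambda_{2N}}\,\|\varphi\|_N\ge C^{-1}\log^{5/2}\mu\,\|\varphi\|_N .$$

Summing (A.15) bounds the total length by $CL/\log^{5/2}\mu=o(1)$. This bound includes any first step out of the stated region, so no such step occurs. ∎

It remains to control GD while $\|\varphi_k\|_N>L$. Put $\xi=W_\perp a$, so that $\xi_0=0$ and

$$\varphi=(s^2-1)x_0^2+2x_0\xi^\top z+z^\top(W_\perp W_\perp^\top-A_\star)z .$$

Assume inductively that $|\xi|\le\sqrt L/\mu$ and $\|W_\perp\|_{\rm op}\le2$. Then $\|\varphi-(s^2-1)x_0^2\|_N\le C\sqrt L$. The loss does not increase, so $|s^2-1|\le1-\alpha^2+o(1)$, and hence $\alpha/2\le s\le2$.

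If $\|\varphi\|_N>L$, then $\varphi$ is within $o(\|\varphi\|_N)$ of the constant $(s^2-1)\mu^2$ in the norm $\|\cdot\|_N$. Therefore

$$\|G\|_{\rm F}\ge\big|\mathbb E_N[\varphi\,x_0(sx_0+w^\top z)]\big|\ge C^{-1}\mu^2\|\varphi\|_N .$$

This gives $\eta_k\|\varphi_k\|_N\le Cd_k/\mu^2$. By (A.15), it also gives $\sum_kd_k\le C\|\varphi_0\|_N/\mu^2\le C$ over this phase. The GD update now satisfies

$$\|W_{k+1,\perp}-W_{k,\perp}\|_{\rm F}=2\eta_k\|\mathbb E_N[\varphi\,zx^\top]W_k\|_{\rm F}\le Cd_k/\mu,$$

$$|W_{k,\perp}(a_{k+1}-a_k)|=2\eta_k\big|\mathbb E_N[\varphi\,x_0(x_0\xi_k+W_{k,\perp}W_{k,\perp}^\top z)]\big|\le Cd_k(|\xi_k|+1/\mu).$$

Since $|a_{k+1}|\le C$, these bounds imply

$$|\xi_{k+1}|+1/\mu\le(1+Cd_k)(|\xi_k|+1/\mu).$$

Thus $|\xi|\le C/\mu$ and $\|W_\perp-W_{0,\perp}\|_{\rm F}\le C/\mu$, up to and including the first iterate with $\|\varphi\|_N\le L$. This closes the induction.

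From that iterate on, if it exists, Lemma A.7 applies. Hence $\|W_{k,\perp}-W_{0,\perp}\|_{\rm op}=o(1)$ for all $k$, and Proposition 2.1 gives $\mathcal L(W_k)\ge Q(\alpha)-o(1)$.

In both phases $\|G\|_{\rm F}\ge\|\varphi\|_N$. If the steps are bounded below, (2.2) therefore makes the training loss decrease geometrically. ∎

### A.10 Proof of Theorem 4.4

Take $H=H_0$ in Lemma A.1, and work on the event (A.1)–(A.3) and (A.14). Consider the iterates up to and including the first one whose training residuals do not all have the same strict sign. By Lemma A.2(i), they have the form $\alpha_k\Pi O+\alpha\Pi^\perp O$. Since the loss does not increase, $\alpha/2\le|\alpha_k|\le2$.

Every matrix $\alpha_kO$ of this kind has test loss at least $Q(1)-o(1)$. If $|\alpha_k^2-1|\le1/\mu$, this follows from Proposition 2.1. Otherwise its mean test residual has size at least $\mu-C$.

The training residuals of $\alpha_kO$ equal $(\alpha_k^2-1)x_0^2+O(L)$. At the first index without a common strict sign, if there is one, we therefore have $|\alpha_k^2-1|\le CL/\mu^2$ and $\|\varphi\|_N\le CL$. Restart at $\alpha_kO$ as in Lemma A.2(ii). By Lemma A.7, the restarted trajectory stays within $o(1)$ of $\alpha_kO$ in spectral norm. Its test loss is then at least $Q(1)-o(1)$, by Proposition 2.1.

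In every case, (A.3) shows that returning to the original trajectory changes $\sqrt{\mathcal L}$ by at most $C\delta$. Choosing $\delta$ small proves the theorem. ∎
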